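# Stabilization by Nonnegative Distributed Delays with an Arbitrarily Long Gap: An Exact Criterion and a Sharp Gain Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma-distributed delays with a gap can stabilize linear systems that are unstable both without the delayed term and with zero delay. In this paper we determine how far this effect extends when the gain and the scalar nonnegative kernel may be chosen freely. Let $a$ be the spectral abscissa of the undelayed matrix. For $a>0$, we prove that the system can be stabilized for every gap if and only if three algebraic conditions hold: up to a fixed Hurwitz factor, its characteristic function is a power of that of a single loop with denominator $d$ and numerator $q$; $q\ge0$ on $[0,a]$; and $d>0$ at the zeros of $q$ in this interval. We also settle the case $a=0$ when the delayed matrix has rank one. Finite mixtures of gamma kernels suffice, whereas for $a>0$ single gamma kernels tolerate only bounded gaps. If the criterion holds with $a>0$ and $q>0$ on $[0,a]$, and $a$ is not a zero of $d$ of even multiplicity, then the longest gap tolerated with gain $k$ is asymptotic to $(\ln\ln k)/(2a)$.

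## 1 Introduction

Delays distributed over an infinite horizon arise in traffic flows, communication networks and population dynamics. A standard model is

$$\dot x(t)=Ax(t)+kA_1\int_0^{\infty}K(\theta)\,x(t-\theta-h)\,d\theta, \tag{1}$$

where $A,A_1\in\mathbb R^{n\times n}$, $k>0$ is a gain, $h\ge0$ is a gap, and the *kernel* $K$ is a probability density. The most studied kernels are the gamma kernels

$$\Gamma_{N,T}(\theta)=\frac{\theta^{N-1}e^{-\theta/T}}{T^N(N-1)!},\qquad N\ge2,\ T>0.$$

Their stability crossing curves were described in [14], and Lyapunov–Krasovskii conditions were given in [17]. Liu, Fridman, Johansson and Xia [11] sharpened these conditions by generalized Jensen inequalities and also treated Poisson-distributed delays in discrete time; see [12] for a further refinement. A theme of [11] is that the distributed delay can stabilize although neither $A$ nor $A+kA_1$ is Hurwitz. These works test a given kernel. They leave open which systems a delay distribution can stabilize at all.

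More is known when the weights of the past may change sign. Several delays can approximate derivatives and thereby stabilize a chain of integrators [5,15]; necessary conditions for such controllers appear in [10]. The existence of a stable stabilizing controller is governed by the parity interlacing property [20], and such controllers have been designed for delay plants by interpolation [7]. A probability kernel, however, can only average. It cannot form differences, and for $\dot x(t)=ax(t)-kx(t-h)$ with $a>0$ no gain stabilizes once $ah\ge1$ [8]. The low-gain method for infinite input delays [19] likewise excludes exponentially unstable $A$. This leads to the first question.

**Question 1.** For which pairs $(A,A_1)$ can (1) be stabilized by a suitable gain and kernel, however long the gap is?

Here the gain and the kernel may depend on the gap, unlike in the delay margin problem [13]. When they exist, one wants to know their cost.

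**Question 2.** How long a gap can be tolerated with a given gain?

Let $a$ be the largest real part of an eigenvalue of $A$; for $a<0$ a small gain answers Question 1. Theorem 2 answers it for all pairs with $a>0$, and for $a=0$ when $A_1$ has rank one. For a single loop without hidden unstable modes, the answer is, apart from a condition at the zeros of the numerator, that the feedback must be negative at every real frequency between $0$ and $a$. The number and multiplicity of the unstable poles play no role. Theorem 3 answers Question 2 asymptotically when $a>0$, the feedback is strictly negative on $[0,a]$, and $a$ is not a pole of even multiplicity. To our knowledge both results are new. They are existence results, and we do not propose a numerical design procedure.

The starting point is the auxiliary kernel $\mathrm Q(\tau)=e^{-\lambda}\lambda^{\tau+1}/(\tau+1)!$ used in [11] for Poisson delays. It satisfies

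$$1+e^{\lambda}\sum_{\tau\ge0}\mathrm Q(\tau)z^{\tau+1}=e^{\lambda z},$$

so a nonnegative kernel can produce a characteristic function with no zeros. We construct compound Poisson kernels that do the same for unstable loops. Several tools are classical: building units as exponentials [18], positivity through multipliers [16] and through saddle points [3,9], and the use of omitted values in stabilization problems [4].

The paper is organized as follows. Section 2 constructs the kernels. Section 3 contains the two stabilization results and examples, and Section 4 concludes. The two longer proofs are in the appendices.

**Notations:** $\hat f$ is the Laplace transform of $f$, and $\mathbb C_c=\{s:\operatorname{Re}s\ge c\}$. The remainder of an analytic function modulo a polynomial $p$ is its Hermite interpolant at the zeros of $p$. The letter $C$ denotes positive constants that may change from line to line.

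## 2 Nonnegative kernels with zero-free characteristic functions

### 2.1 Kernels over infinite intervals

The following result is the main tool of the paper.

**Theorem 1.** *Let $P,Q$ be coprime real polynomials and $b\in\mathbb R$. Assume that $P$ is monic with all zeros in $\operatorname{Re}s<b$, and that $Q>0$ on $(-\infty,b]$. Fix $H>2$. For every sufficiently large $h$ there is a continuous function $\kappa\ge0$, vanishing on $[0,h]$ and decaying faster than every exponential, such that $P+Q\hat\kappa$ has no zeros in $\mathbb C$. If $b>0$, then*

$$\ln\hat\kappa(0)\le Ce^{Hbh} \tag{2}$$

*with $C$ independent of $h$.*

**Proof:** See Appendix A.

### 2.2 Kernels over finite intervals

Let $d,q$ be coprime real polynomials with $d$ monic, $q\not\equiv0$ and $\deg q<\deg d$. Denote by $\mathcal K_h$ the convex cone of Laplace transforms of nonnegative $C^\infty$ functions with compact support in $(h,\infty)$. Its elements are entire and decay faster than every power of $|s|$ in each $\mathbb C_c$. Hence, for $w_0\in\mathcal K_h$, the function

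$$F=d+qw_0 \tag{3}$$

has finitely many zeros in each $\mathbb C_c$.

**Lemma 1.** *Let $F$ be as in (3) and let $\tilde q$ be a real divisor of $q$. Let $\kappa\ge0$ vanish on $[0,h]$, with $e^{-ct}\kappa(t)$ integrable. If $F+\tilde q\hat\kappa$ has no zeros in $\mathbb C_c$, then neither has $F+\tilde qv$ for some $v\in\mathcal K_h$.*

**Proof:** The function $|F+\tilde q\hat\kappa|(1+|s|)^{-\deg d}$ has a positive lower bound on $\mathbb C_c$. Approximating $\kappa$ in $L^1(e^{-ct}dt)$ approximates $\hat\kappa$ uniformly there. ∎

At nonreal points, nonnegativity imposes no interpolation constraint.

**Lemma 2.** *Let $p$ be a real polynomial without real zeros. Every real polynomial of degree less than $\deg p$ is the remainder modulo $p$ of an element of $\mathcal K_h$.*

**Proof:** The remainders form a convex cone. If it is not the whole space, some nonzero linear functional $l$ is nonnegative on it. Then $U(t)=l(e^{-st}\bmod p)$ is nonnegative for $t>h$. It is not identically zero, because $U^{(j)}(0)=(-1)^jl(s^j\bmod p)$. But $U$ is a real exponential polynomial with nonreal exponents. Its leading part is $t^je^{\alpha t}$ times a nonzero trigonometric polynomial of mean zero, so $U$ takes negative values at arbitrarily large $t$. ∎

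The next lemma is a continuous version of Pólya's multiplier theorem [16].

**Lemma 3.** *Let $f\in L^1(0,\infty)$ be real, with $1+\hat f>0$ on $[0,\infty)$. For large $N$, $s^{-N-1}(1+\hat f(s))$ is the transform of a nonnegative function of polynomial growth.*

**Proof:** The inverse transform is $\frac{t^N}{N!}\big[1+\int_0^t(1-u/t)^Nf(u)\,du\big]$. Since $|\max(1-y,0)^N-e^{-Ny}|\le1/N$ for $y\ge0$, the bracket is at least $\inf_{[0,\infty)}(1+\hat f)-\|f\|_1/N$. This is positive for large $N$. ∎

We can now enlarge a zero-free half-plane across any interval on which the numerator is positive.

**Lemma 4.** *Let $F$ in (3) have no zeros in $\mathbb C_b$. Let $c<b$, and let $\tilde q$ be a real divisor of $q$ that is positive on $[c,b]$. Then $F+\tilde qv$ has no zeros in $\mathbb C_c$ for some $v\in\mathcal K_h$.*

**Proof:** Write $\tilde q=q_-Q$, where the monic polynomial $q_-$ collects the real zeros less than $c$. Then $Q>0$ on $(-\infty,b]$.

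Let $p$ be the monic polynomial formed from the zeros of $F$ in $\mathbb C_c$, with multiplicities. Choose $c'<c$ so that $F/p$ has no zeros in $\mathbb C_{c'}$. The function $(s-c'+1)^{\deg p-\deg d}F/p$ is positive on $[c',\infty)$. It is analytic on $\mathbb C_{c'-1/2}$ and equals $1+c_1/(s-c'+1)+O(|s|^{-2})$ there. It therefore has the form $1+\hat f(s-c')$ with $f\in L^1$. Put

$$P=p\,(s-c'+1)^{\deg d}(s-c')^{N+1},\qquad V=F/P .$$

By Lemma 3, for large $N$ the function $V$ is the transform of a nonnegative element of $L^1(e^{-ct}dt)$. It has no zeros in $\mathbb C_c$.

At a zero of $q$ we have $F=d\ne0$, and $Q$ does not vanish at $c'$ or $c'-1$. So $P$ and $Q$ are coprime, and Theorem 1 provides $\kappa$ with a gap of at least $h$. The function $V\hat\kappa/q_-$ is the transform of a nonnegative element of $L^1(e^{-ct}dt)$ that vanishes on $[0,h]$. Moreover,

$$F+\tilde q\,V\hat\kappa/q_-=V(P+Q\hat\kappa)\ne0\quad\text{on }\mathbb C_c .$$

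Lemma 1 completes the proof. ∎

## 3 Stabilization of systems with distributed delays and a gap

Put $\Delta(s,w)=\det(sI-A-wA_1)$ and $w(s)=ke^{-hs}\hat K(s)$. We call (1) *stable* if $\Delta(s,w(s))\ne0$ on $\mathbb C_0$. This is equivalent to integrability of the fundamental matrix [6]. For exponentially decaying kernels, which include all those constructed below, it gives exponential stability.

### 3.1 Stabilization result I: the criterion

Consider the following conditions.

- **(C1)** $\Delta(s,w)=d_0(s)\,\big(d(s)+wq(s)\big)^r$ for some $r\ge1$, where $d_0$ is a monic Hurwitz polynomial (possibly $1$), and $d,q$ are coprime real polynomials with $d$ monic, $q\not\equiv0$ and $\deg q<\deg d$.
- **(C2)** $q(\sigma)\ge0$ for $0\le\sigma<a$.
- **(C3)** $d(\sigma)>0$ at every $\sigma\in[0,a]$ where $q(\sigma)\le0$.

If $A_1=-B_1C_1$ with a column $B_1$ and a row $C_1$, then $q/d=C_1(sI-A)^{-1}B_1$. In that case (C1) is stabilizability and detectability of this loop, given that $a\ge0$.

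**Theorem 2.** *Assume that $a>0$, or that $a=0$ and $\operatorname{rank}A_1=1$. The following statements are equivalent.*

1. *For every $h\ge0$, some gain and kernel make (1) stable.*
2. *For every $h\ge0$, some gain and some finite convex combination of gamma kernels with a common scale $T$ make (1) stable.*
3. *Conditions (C1)–(C3) hold.*

A kernel can absorb part of the gap. So if the criterion fails, there is a finite gap beyond which no gain and no kernel stabilize.

Necessity rests on the following lemma.

**Lemma 5.** *Let $a>0$, and let $w_j(s)=k_je^{-h_js}\hat K_j(s)$ make (1) stable, with $h_j\to\infty$.*

*(a) $w_j(\sigma)\to\infty$ for every $\sigma\in[0,a)$.*

*(b) There is no squarefree polynomial $D(s,w)$ of degree at least two in $w$ such that $D(s,w_j(s))\ne0$ for all $j$ and all $\operatorname{Re}s>0$.*

**Proof:** Nonnegativity of the kernel gives

$$|w_j(s)|\le e^{-h_j(\operatorname{Re}s-\sigma)}\,w_j(\sigma),\qquad \operatorname{Re}s\ge\sigma\ge0. \tag{4}$$

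(a) Suppose that $w_j(\sigma)$ is bounded along a subsequence. Then $w_j\to0$ uniformly near an eigenvalue of $A$ with real part $a$. By Hurwitz's theorem, $\Delta(s,w_j(s))$ has a zero near that eigenvalue, which contradicts stability.

(b) Suppose that $D$ exists. Outside a finite set $S$, the polynomial $D(s,\cdot)$ has locally two distinct analytic roots $W_1(s),W_2(s)$. The functions $f_j=(w_j-W_1)/(W_2-W_1)$ omit $0$ and $1$. By Montel's theorem, $\{w_j\}$ is a normal family on the connected set $\{\operatorname{Re}s>0\}\setminus S$, and by (a) it tends to infinity locally uniformly there. Since $w_j$ decreases on the real axis, the points $\sigma_j$ defined by $w_j(\sigma_j)=1$ tend to infinity.

In a half-plane to the right of $S$, the roots $W_1,W_2$ are single-valued. The algebraic functions $W_1$, $W_2$ and $1/(W_2-W_1)$ grow at most polynomially along the real axis. Hence $|f_j(\sigma_j)|\le\sigma_j^{C}$.

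Schottky's theorem [2] states that a holomorphic $f$ omitting $0$ and $1$ in the unit disc satisfies $\ln^+|f(z)|\le C(1+\ln^+|f(0)|)$ for $|z|\le2/3$. Applied to the disc $|s-\sigma_j|<3\sigma_j/4$, it gives $w_j(\sigma_j/2)\le\sigma_j^{C}$. But (4) gives $w_j(\sigma_j/2)\ge e^{h_j\sigma_j/2}$, a contradiction. ∎

**Proof of Theorem 2:** Clearly 2 implies 1.

*1 implies 3.* The polynomial $\Delta$ depends on $w$, because $A$ is not Hurwitz. Let $D$ be the product of its distinct real irreducible factors that involve $w$. Then $D$ has degree one in $w$. For $a>0$ this follows from Lemma 5(b), and for $\operatorname{rank}A_1=1$ it holds because $\Delta$ is affine in $w$.

Thus $\Delta=d_0(d+wq)^r$ with $d,q$ coprime and $d_0,d$ monic. Stability forces $d_0$ to be Hurwitz. Since $\Delta(\cdot,w)$ is monic of degree $n$ for every $w$, we have $\deg q<\deg d$. This is (C1).

For a stabilizing $w$, the real function $d+qw$ has no zeros on $[0,\infty)$ and is positive at infinity. Hence

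$$d(\sigma)+q(\sigma)w(\sigma)>0,\qquad \sigma\ge0 .$$

This gives (C3). Together with Lemma 5(a), it gives (C2).

*3 implies 2.* Fix $h$. Call a real number $c$ *admissible* if $d+qw$ has no zeros in $\mathbb C_c$ for some $w\in\mathcal K_h$. The admissible numbers form an open interval $(c_*,\infty)$, and $w=0$ shows that $c_*\le a$. Suppose that $c_*\ge0$, and write $c=c_*$. We derive a contradiction in each of three cases.

*Case 1: $q(c)>0$.* Lemma 4 with $\tilde q=q$, applied on a small interval around $c$, gives an admissible number below $c$.

*Case 2: $q(c)\le0$ and $c<a$.* By (C2) and (C3), $c$ is a zero of $q$, say of multiplicity $m$, and $d(c)>0$. Moreover, $\tilde q=q/(s-c)^m$ is positive on some interval $[c,b]$. Since $b$ is admissible, Lemma 4 gives $w_0,v\in\mathcal K_h$ such that $F_0=d+qw_0+\tilde qv$ has no zeros in $\mathbb C_c$.

We now restore the factor $(s-c)^m$ in small portions, on separate time scales. Fix an integer $M>2\tilde q(c)v(c)/d(c)$ and define, for $j=1,\dots,M$,

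$$F_j=F_{j-1}-\frac{\tilde qv}{M}\,(1-\phi_j),\qquad \phi_j(s)=\Big(\frac{s-c}{s-c+1/T_j}\Big)^m .$$

Assume that $F_{j-1}$ has no zeros in $\mathbb C_c$. Then $|F_{j-1}|$ has a positive lower bound there. We have $F_{j-1}(c)\ge d(c)$, and $|1-\phi_j|\le2$ on $\mathbb C_c$. So the subtracted term is smaller in modulus than $F_{j-1}$ in a neighbourhood of $c$ in $\mathbb C_c$ that does not depend on $T_j$. Outside this neighbourhood it tends to zero uniformly as $T_j\to\infty$. Hence $F_j$ has no zeros in $\mathbb C_c$ for large $T_j$. Finally,

$$F_M=d+q\Big[w_0+\frac vM\sum_{j=1}^M(s-c+1/T_j)^{-m}\Big].$$

By Lemma 1, $c$ is admissible, which is a contradiction.

*Case 3: $q(c)\le0$ and $c=a$.* By (C3), $d(a)>0$. So the monic factor $p$ of $d$ that collects the zeros on $\operatorname{Re}s=a$ has no real zeros. We move these zeros by a small delayed term, as is done for one oscillator in [1].

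By Lemma 2, choose elements of $\mathcal K_h$ whose remainders modulo $p$ are $\pm s^j$, $0\le j<\deg p$. Put $p_\varepsilon(s)=p(s+\varepsilon)$. Remainders modulo $p_\varepsilon$ depend continuously on $\varepsilon$. So for small $\varepsilon>0$ the convex hull of the remainders of the chosen elements contains a fixed ball around zero, while the remainder of $-d/q$ tends to zero. Hence some nonnegative combination $w_\varepsilon$ of these elements, with coefficients tending to zero, makes $d+qw_\varepsilon$ divisible by $p_\varepsilon$.

By Rouché's theorem, for small $\varepsilon$ the function $d+qw_\varepsilon$ has exactly $\deg p$ zeros in a fixed half-plane $\mathbb C_{a-\delta}$. These are the zeros of $p_\varepsilon$, which lie on $\operatorname{Re}s=a-\varepsilon$. So $a$ is admissible, again a contradiction.

Thus $0$ is admissible. The corresponding $w$ is nonzero, and it defines a stabilizing gain $k=w(0)$ and a kernel $K$.

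This kernel is a weak limit of finite convex combinations of point masses. The point mass at $\theta$ is the weak limit of $\Gamma_{N,T}$ as $T\to0$, with $N=\lfloor\theta/T\rfloor+2$. Weak convergence of probability measures gives locally uniform convergence of their transforms on $\mathbb C_0$. Since $|w|\le k$ on $\mathbb C_0$, all unstable roots of the approximating systems lie in one compact set. Stability therefore passes to sufficiently good approximations, and statement 2 follows. ∎

**Remark 1.** The last step also shows that, under the criterion, finitely many pointwise delays $h_j\ge h$ with positive weights suffice. If in addition $q>0$ on $[-\alpha,a]$ for some $\alpha>0$, Lemma 4 moves all zeros of $d+qw$ to the left of $-\alpha$, for every gap.

Mixing is essential in statement 2.

**Corollary 1.** *If $a>0$, the gaps for which (1) is stable with $K=\Gamma_{N,T}$ are bounded, uniformly in $k$, $N$ and $T$.*

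**Proof:** The function $w(s)=ke^{-hs}(1+Ts)^{-N}$ has no zeros in $\operatorname{Re}s>0$. If the gaps were unbounded, Lemma 5(b) would be contradicted by $wD(s,w)$, with $D$ as in the preceding proof. This polynomial is squarefree because $\Delta(s,0)\not\equiv0$. ∎

### 3.2 Stabilization result II: the longest gap for a given gain

Let $\bar h(k)$ be the supremum of the gaps for which some kernel makes (1) stable with gain $k$.

**Theorem 3.** *Assume (C1), $a>0$ and $q>0$ on $[0,a]$. Then*

$$\liminf_{k\to\infty}\frac{\bar h(k)}{\ln\ln k}\ge\frac1{2a}. \tag{5}$$

*If, moreover, $a$ is not a zero of $d$ of even multiplicity, then*

$$\lim_{k\to\infty}\frac{\bar h(k)}{\ln\ln k}=\frac1{2a}. \tag{6}$$

**Proof:** Take $H>2$ and $b>a$ with $q>0$ on $[0,b]$. Write $q=q_-Q$, where the monic polynomial $q_-$ collects the negative real zeros. For large $h$, apply Theorem 1 with $P=d$ and put $w=\hat\kappa/q_-$. Then $G=d+qw$ has no zeros. So (1) is stable with a gain $k_0=w(0)$ that satisfies $\ln k_0\le Ce^{Hbh}$.

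Every gain $k>k_0$ works as well. Add $(k-k_0)e^{-hs}/(1+Ts)$ to $w$. This multiplies $G$ by

$$\frac{1+Ts+g(s)}{1+Ts},\qquad g=(k-k_0)\,q\,e^{-hs}/G .$$

The function $g$ is bounded on $\mathbb C_0$, and $g(0)>0$. So the numerator has positive real part near $0$ in $\mathbb C_0$, and for large $T$ it does not vanish elsewhere in $\mathbb C_0$. Letting $H\downarrow2$ and $b\downarrow a$ proves (5).

The matching upper bound is proved in Appendix B. ∎

**Remark 2.** The factor $2$ in (6) has a simple origin. Before time $2h$ a signal has passed through the delay at most once. On that interval the logarithm of the characteristic function depends linearly on the kernel, and Appendix B shows that nonnegativity of the kernel forces it to be of size about $e^{2ah}$.

### 3.3 Examples

**Example 1.** For the scalar system with $A=a>0$ and $A_1=-1$, we have $d=s-a$ and $q=1$. One pointwise delay requires $ah<1$, and single gamma kernels tolerate only bounded gaps. Gamma mixtures tolerate every gap, and $\bar h(k)\sim(\ln\ln k)/(2a)$.

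**Example 2.** A chain of integrators has $d=s^n$, and the inverted pendulum has $d=s^2-a^2$. With negative position feedback, $q=1$ in both cases. For $n\ge2$, no matrix $A+kA_1$ is Hurwitz. Nevertheless, both systems are stabilized by delayed positions whose gains all have the same sign, after any gap. By Theorem 1, a kernel of infinite support can even leave no characteristic roots at all.

**Example 3.** Let $d=(s-1)^2+1$ and $q=\zeta-s$. Parity interlacing holds for every real $\zeta$. By Theorem 2, nonnegative kernels stabilize for every gap exactly when $\zeta\ge1$. Thus (C2) is an obstruction that does not appear for general stable controllers.

**Example 4.** Let $A=I_2$ and $A_1=-\operatorname{diag}(1,\lambda)$ with $\lambda>0$. Each channel alone tolerates every gap. But $\Delta=(s-1+w)(s-1+\lambda w)$ satisfies (C1) only for $\lambda=1$. For any other $\lambda$, a common kernel tolerates only bounded gaps.

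## 4 Conclusions

We have characterized the exponentially unstable systems that a nonnegative distributed delay can stabilize after an arbitrarily long gap, together with the rank-one systems with $a=0$. Under the assumptions of Theorem 3, the tolerated gap grows as $(\ln\ln k)/(2a)$, so long gaps are possible but extremely costly. Open problems include the exact largest gap when the criterion fails, the case $a=0$ with $A_1$ of higher rank, and the discrete-time counterpart.

## Appendix A

**Proof of Theorem 1.** Decreasing $b$ slightly, we may assume that $Q$ has no zeros on $\operatorname{Re}s=b$. After a translation of $s$ we take $b=0$. The bound (2) then becomes

$$\ln\hat\kappa(-\sigma_0)\le Ce^{H\sigma_0h}\quad\text{for each fixed }\sigma_0>0. \tag{A.1}$$

Let $z_1,\dots,z_\nu$ be the zeros of $P$, with multiplicities. Choose $\delta\in(0,1)$ such that $\operatorname{Re}z_j\le-2\delta$ and $Q$ has no zeros in $-2\delta\le\operatorname{Re}s\le0$. Let $\rho-1$ bound the moduli of the zeros of $PQ$, with $\rho\ge1$, and put

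$$\Omega=\mathbb C_{-\delta}\cup\{|\operatorname{Im}s|\ge\rho\}.$$

Then $|Q|$ has a positive lower bound on $\Omega\cap\{\operatorname{Re}s\le0\}$. Below, $h\ge10$, the letters $x,y$ denote real variables, and constants are independent of $h$ unless $h$ is said to be fixed.

*Step 1: removing the zeros of $P$.* This step uses a continuous analogue of the Weierstrass primary factors. Let $\beta$ be the transform of a smooth probability density supported in $[0,1]$. Concentrate the density so near $0$ that $\beta$ does not vanish at the zeros of $Q$. Put $\tau=3h/2$, so that $\tau+1\le8h/5$, and define

$$E(s)=e^{-\tau s}\beta(s),\qquad J(s)=\int_s^{s+\infty}\frac{E(u)}u\,du,\qquad R_0(s)=\sum_{j=1}^\nu J(s-z_j),$$

with integration along a horizontal ray. The function $R_0$ is analytic on $\Omega$. The derivative of $J(s)+\log s$ is

$$\frac{1-E(s)}s=\int_0^{\tau+1}\chi(t)e^{-st}\,dt,\qquad 0\le\chi\le1, \tag{A.2}$$

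which is entire. Hence $Pe^{R_0}$ extends to an entire function without zeros.

On a small fixed disc around each zero of $Q$, choose a branch of $R_0$. The real zeros lie in $\Omega$, and there we keep the given branch. At nonreal zeros, integrate along a short vertical segment followed by a horizontal ray that stays away from $0$, using conjugate paths at conjugate zeros. Changing the path alters $R_0$ only by a multiple of $2\pi i$.

The real part does not decrease along these paths, so $|R_0(s)|\le Ce^{-3\delta h}|e^{-\tau s}|$ on the discs. By Cauchy's estimates, the remainder $\Pi$ of $R_0/E$ modulo $Q$ is a real polynomial with coefficients $O(e^{-3\delta h})$.

Put $R=R_0-E\Pi$. Then $Pe^R=e^{\gamma}$ with $\gamma$ entire and real on $\mathbb R$, and $(e^\gamma-P)/Q$ is entire. For $x\ge0$ and every $M$,

$$|R(s)|\le C_M\,e^{-3\delta h}e^{8x/5}(1+|\operatorname{Im}s|)^{-M},\qquad s\in\Omega,\ \operatorname{Re}s=-x/h, \tag{A.3}$$

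$$|\gamma(s)|\le C(1+|s|)e^{8x/5},\qquad \operatorname{Re}s\ge-x/h. \tag{A.4}$$

The bound (A.3) follows from $|\beta(u)|\le C_Me^{\max(-\operatorname{Re}u,0)}(1+|u|)^{-M}$. For (A.4), formula (A.2) and $\operatorname{Re}z_j\le-2\delta$ give $|\gamma'(s)|\le Ce^{8x/5}$, while $\gamma(0)=O(1)$. For fixed $h$ we also have $R(s)=O(|s|^{-M}e^{-\tau\operatorname{Re}s})$ as $|s|\to\infty$ in any right half-plane.

*Step 2: the kernel.* Since $Q>0$ on $(-\infty,0]$, we have $|Q^{(j)}(\sigma)|\le CQ(\sigma)(1+|\sigma|)^{-j}$ for $\sigma\le0$. Therefore, for some integer $C_2$ and all $\sigma\le0$, $|\xi|\le1$ and $\omega\in\mathbb R$,

$$\frac{Q(\sigma+\xi)}{Q(\sigma)}=1+O(|\xi|),\qquad \Big|\frac{Q(\sigma+i\omega)}{Q(\sigma)}\Big|^2\le\Big(1+\frac{\omega^2}{(1+|\sigma|)^2}\Big)^{C_2}. \tag{A.5}$$

The second bound holds because its left side is an even polynomial in $\omega/(1+|\sigma|)$ with bounded coefficients and constant term $1$.

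Fix an integer $N\ge\max\{2H,\ \nu+\deg Q+3,\ 2C_2+4\nu+4\}$, and put $\ell=(H-1)/N<1/2$. Define

$$B(u)=\frac{1-e^{-\ell u}}{\ell u},\qquad \Phi(u)=e^{-u}B(u)^N .$$

Then $\Phi=\hat\varphi$, where $\varphi\in C^{N-2}$ is the density of $1$ plus a sum of $N$ independent uniform variables on $[0,\ell]$. It is positive on $(1,H)$, and on $[1,1+\ell]$ it is a positive multiple of $(t-1)^{N-1}$. Set

$$\Psi(s)=Q(s)\Phi(hs),\qquad G=e^{\gamma+\Psi},\qquad v=(G-P)/Q .$$

Thus $P+Qv=G$ has no zeros. We have the two representations

$$v=\frac{e^\gamma-P}{Q}+e^\gamma\,\Phi(hs)\,\frac{e^\Psi-1}{\Psi}\ \ \text{on }\mathbb C,\qquad v=\frac PQ\,\big(e^{R+\Psi}-1\big)\ \ \text{on }\Omega. \tag{A.6}$$

The first shows that $v$ is entire. The second shows that, for fixed $h$, $v=O(|s|^{-2})$ in every right half-plane. Hence $v=\hat\kappa$ for a real continuous $\kappa$ that decays faster than every exponential. The bound (A.1) follows from (A.4) and $\Phi(-x)\le e^{Hx}$.

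It remains to show that $W(t)=h\kappa(ht)$ is nonnegative and vanishes on $[0,1]$. Note that $\hat W(u)=v(u/h)$.

For fixed $h$, (A.6) gives $v-P(s)\Phi(hs)=O(|s|^{-2}e^{-\tau\operatorname{Re}s})$ at infinity in $\mathbb C_0$. Therefore

$$W=P\big(h^{-1}\tfrac d{dt}\big)\varphi\quad\text{on }[0,3/2].$$

The monic Hurwitz polynomial $P$ has positive coefficients. So $W=0$ on $[0,1]$ and $W\ge0$ on $[1,1+\ell]$.

*Step 3: bounded times.* At $s=iy/h$, write

$$v=\frac PQ(e^\Psi-1)+\frac PQe^\Psi(e^R-1).$$

The first term is bounded by $C(1+|y|)^{-2}$ and converges pointwise as $h\to\infty$. By (A.3), the second has $L^1(dy)$ norm $O(he^{-3\delta h})$. By Fourier inversion, $W$ converges uniformly to the compound Poisson kernel

$$W_\infty=P(0)\sum_{j\ge1}\frac{Q(0)^{j-1}}{j!}\,\varphi^{*j}.$$

The convolution power $\varphi^{*j}$ is positive on $(j,jH)$. **Since $H>2$, these intervals cover $(1,\infty)$.** So for every fixed $T_0$, we have $W>0$ on $[1+\ell,T_0]$ once $h$ is large.

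*Step 4: large times.* We use a saddle point argument in the manner of [9], uniformly in $h$. All limits in this step are taken as $\min(x,h)\to\infty$. Put

$$\sigma=-x/h,\qquad\Lambda=\Psi(\sigma),\qquad X=xe^{8x/5},\qquad\Theta(u)=(\gamma+\Psi)(u/h),\qquad t_x=-\Theta'(-x).$$

We have $\Phi(-x)\sim e^{Hx}(\ell x)^{-N}$ and $1/C\le Q(\sigma)\le Cx^{\deg Q}$. So for large $x$,

$$e^{2x}\le\Lambda\le e^{Hx},\qquad X=o(\Lambda/x^2). \tag{A.7}$$

By (A.4), (A.5) and (A.7), $\Theta(-x+\xi)/\Lambda\to e^{-H\xi}$ uniformly for $|\xi|\le1$. Cauchy's estimates then give $t_x\sim H\Lambda$ and $\Theta''(-x)\sim H^2\Lambda$. For $|y|\le1/2$ they also give

$$\Theta(-x+iy)+it_xy=\Theta(-x)-\tfrac12\Theta''(-x)y^2+O(\Lambda|y|^3).$$

Fix $\eta\in(0,1/2)$ so small that the last two terms together have real part at most $-\Lambda y^2$ for $|y|\le\eta$.

Consider the inversion formula

$$2\pi e^{xt_x}W(t_x)=\int_{\mathbb R}e^{it_xy}\,v\Big(\frac{-x+iy}h\Big)\,dy. \tag{A.8}$$

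On $|y|\le\eta$, write $v=G/Q-P/Q$. The second term contributes $O(x^\nu)$. By (A.5) and dominated convergence in the variable $\sqrt\Lambda\,y$, the first contributes

$$(1+o(1))\,\frac{G(\sigma)}{Q(\sigma)}\sqrt{\frac{2\pi}{H^2\Lambda}},\qquad\text{where}\quad \frac{G(\sigma)}{Q(\sigma)}=e^{\Lambda+O(X)}. \tag{A.9}$$

We next bound the part $|y|\ge\eta$. If $x$ is so large that $\sinh(\ell x/2)\ge\max(2,\ell x)$, then

$$\Big|\frac{B(-x+iy)}{B(-x)}\Big|^2=\frac{1+\sin^2(\ell y/2)/\sinh^2(\ell x/2)}{1+y^2/x^2}\le\frac{1+\frac14\min(1,y^2/x^2)}{1+y^2/x^2}\le\Big(1+\frac{y^2}{x^2}\Big)^{-1/2}.$$

With (A.5) and the choice of $N$, this yields, at $s=(-x+iy)/h$,

$$|\Psi(s)|\le\Lambda\,(1+y^2/x^2)^{-\nu-1}. \tag{A.10}$$

In particular, $|\Psi|\le\Lambda_1:=\Lambda/(1+\eta^2/x^2)$ for $|y|\ge\eta$. We distinguish two parts of the line.

- If $s\in\Omega$, then (A.6) gives $|v|\le C(1+|s|)^\nu(|R|+|\Psi|)e^{|R|+|\Psi|}$. By (A.3), (A.10) and the boundedness of $he^{-3\delta h}$, this part contributes at most $e^{\Lambda_1+O(X)}$.
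- If $s\notin\Omega$, then $h<x/\delta$ and $|y|<\rho x/\delta$. We use the first formula in (A.6). By (A.4), its second term is at most $e^{\Lambda_1+O(X)}$. Its first term is at most $e^{O(X)}$. Indeed, $|Q|\ge h^{-\deg Q}/C$ at distance at least $1/h$ from the zeros of $Q$, and the maximum principle covers the discs of radius $1/h$ around them. This part therefore also contributes at most $e^{\Lambda_1+O(X)}$.

Since $\Lambda-\Lambda_1\sim\eta^2\Lambda/x^2$, (A.7) shows that these contributions are negligible compared with (A.9). Hence there are $x_0,h_0$ such that $W(t_x)>0$ for all $x\ge x_0$ and $h\ge h_0$.

For such $h$, the function $x\mapsto t_x$ is continuous and tends to infinity. Also $t_{x_0}\le T_0:=2He^{Hx_0}$, provided $x_0,h_0$ are large. So $W>0$ on $[T_0,\infty)$, with $T_0$ independent of $h$. Together with Steps 2 and 3, this proves the theorem. ∎

## Appendix B

**Proof of the upper bound in Theorem 3.** Fix $b>a$ with $q>0$ on $[0,b]$, and put $\nu=\deg d$. Let $w$ be stabilizing, with gain $k\ge1$ and a large gap $h$, and put $G=d+qw$.

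*Step 1: the logarithm of $G$.* The function $g=\log\big(G/(s+1)^\nu\big)$ is analytic for $\operatorname{Re}s>0$, and we take the branch that is real on the real axis. It satisfies $\operatorname{Re}g\le L:=C+\ln k$. Also $g(b)\ge-C$, because $G(b)\ge d(b)>0$. Carathéodory's inequality for $L-g$ gives

$$|g(s)|\le CL\,(1+|s|)^2/\operatorname{Re}s, \tag{B.1}$$

with $C$ independent of $h$, $k$ and $K$.

*Step 2: a consequence of nonnegativity.* Let $q_2$ be the monic factor of $q$ that collects its nonreal zeros. Let $p_1$ be a nonconstant real polynomial without real zeros, coprime to $q_2$, that vanishes at the nonreal zeros of $d$. By Lemma 2, some $\psi\in\mathcal K_0$ has remainder $q_2$ modulo $q_2p_1$. Then $\psi$ is divisible by $q_2$, is positive on $\mathbb R$, and does not vanish at any zero of $d$.

The function $f=\psi d/q$ has poles only at real zeros of $q$. In the strip $0\le\operatorname{Re}s\le b$ it is analytic, and it decays faster than every power together with its derivatives.

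Put $\lambda=\log\big((s+1)^\nu/d\big)$ for $\operatorname{Re}s>a$, again real on the real axis. On $(a,\infty)$ we have $g+\lambda=\ln(1+qw/d)$. This vanishes at the zeros of $q$ in $(b,\infty)$, to at least the same order. So $f(g+\lambda)$ is analytic on $\mathbb C_b$. For fixed $w$, as $|s|\to\infty$ in $\mathbb C_b$,

$$f(g+\lambda)-\psi w=O\big(|s|^{-2}e^{-2h\operatorname{Re}s}\big).$$

The inverse transforms of $f(g+\lambda)$ and $\psi w$ therefore agree for $t\le2h$, and the latter is nonnegative.

In the inversion integral of $fg$, move the contour to $\operatorname{Re}s=1/h$ and use (B.1). This gives

$$0\le ChL+I(t)\quad(0\le t\le2h),\qquad I(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=b}e^{st}f(s)\lambda(s)\,ds. \tag{B.2}$$

The function $I$ does not depend on $h$, $k$ or $K$.

*Step 3: $I$ takes large negative values.* Let $m$ be the least multiplicity of a zero of $d$ on $\operatorname{Re}s=a$. Let $\mathcal Z$ be the set of zeros on that line with multiplicity $m$. Integrating by parts $m+1$ times shows that $(-t)^{m+1}I(t)$ is the inversion integral of $(f\lambda)^{(m+1)}$.

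By Leibniz's rule, $(f\lambda)^{(m+1)}-f^{(m+1)}\lambda$ is meromorphic in the strip. Near a zero $z$ of $d$ of multiplicity $m'$, the function $f$ vanishes to order $m'$, and $\lambda+m'\log(s-z)$ is analytic. So the only poles of this difference on $\operatorname{Re}s=a$ are simple poles at $z\in\mathcal Z$, with residues $-mf^{(m)}(z)\ne0$. For this part, move the contour slightly to the left of $a$.

For the part $f^{(m+1)}\lambda$, move the contour onto $\operatorname{Re}s=a$. The logarithmic singularities there are integrable, so the Riemann–Lebesgue lemma applies. We obtain

$$t^{m+1}e^{-at}I(t)=(-1)^m\,m\sum_{z\in\mathcal Z}f^{(m)}(z)\,e^{it\operatorname{Im}z}+o(1),\qquad t\to\infty .$$

The leading term is a nonzero real trigonometric polynomial. If $a\notin\mathcal Z$, its mean is zero. If $a\in\mathcal Z$, then $m$ is odd by assumption and $f^{(m)}(a)>0$, so its mean is negative.

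In both cases it takes a negative value. By almost periodicity, it lies below a fixed negative number somewhere in every interval of a fixed length. Hence, for large $h$, there is $t\in[2h-C,2h]$ with $I(t)\le-e^{2ah}/(Ch^{m+1})$. Now (B.2) gives

$$L\ge\frac{e^{2ah}}{Ch^{m+2}},\qquad\text{that is,}\qquad \ln\ln k\ge2ah-O(\ln h).$$

Together with (5), this proves (6). ∎
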